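\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sharp Label-Free Calibration Certificates from One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor's answers to logically related questions can prove it miscalibrated before any label is
seen. Kato's information-restricted minimax theorem says by how much: for a finitely supported law of
the answers, the smallest calibration residual that labels could produce equals the best expected
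profit of a bettor who is always paid according to the worst world. The known proof takes its hard
direction from the strong duality theorem of linear programming. We prove that direction in a few
lines, with no duality, minimax or separation theorem. Choose the label law that minimises the mean
$p$-th power of the calibration gaps $r$, and stake $\sign(r)|r|^{p-1}$. One derivative shows that
this stake earns at least the $p$-th power of the smallest residual, and $p \downarrow 1$ gives the
equality. We prove the whole theorem, including attainment and the pair of linear programs. The
argument uses the finite support only to know that extrema exist, so the equality and attainment
extend to every law of the answers. The same derivative, applied to another objective, gives Kato's
theorem for Lipschitz stakes without the theorems of Sion and Prokhorov.
\end{abstract}

\section{Introduction}
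\label{sec:intro}

A probabilistic predictor that is asked several questions about one input may give answers that no
distribution of labels would make calibrated. If it answers $0.8$ to both ``$A$?'' and ``not $A$?''
on every input, the two answers are off by at least $0.3$ on average, whatever the frequency of $A$.
A bettor proves this by selling both events at the quoted prices, since the profit is then the same in
every world. \citet[Theorem~4]{kato2026} shows that bets of this kind prove everything that can be
proved. For each restriction on what the stakes may depend on, the best expected worst-world profit
equals the least value of the corresponding calibration residual over the label laws. This paper asks
how little is needed to prove that theorem.

One direction is immediate, because the worst world pays no more than the realised one. The work is
to produce a good stake. The natural candidate takes a label law with the least residual and bets on
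the signs of its calibration gaps. This can fail: on a four-point example where the least residual is
$\tfrac1{16}$, the candidate earns $-\tfrac3{16}$ (Section~\ref{sec:finite}). The residual is an
average of absolute values, and where a gap vanishes the absolute value has no derivative to tell the
bettor what to stake. Kato obtains the right stakes as multipliers from the strong duality theorem of
linear programming.

Section~\ref{sec:identification} repairs the natural candidate instead, by replacing $|r|$ with
$|r|^p$ for $p > 1$. Three facts then fit together. Gaps lie in $[-1,1]$, so $\sign(r)|r|^{p-1}$ is an
admissible stake as it stands. Minimality says that the chosen label law is the worst one for this
stake. The weights sum to one, so by Jensen's inequality the profit is at least the $p$-th power of
the residual (Lemma~\ref{lem:power}). Letting $p \downarrow 1$ proves the equality
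(Theorem~\ref{thm:minimax}). Section~\ref{sec:stability} uses the same step for Lipschitz stakes.

\emph{Contributions.} Theorems~\ref{thm:minimax} and~\ref{thm:stable} are Kato's, and the tools are
classical: the optimality condition of best $L^p$ approximation, the limit $p \downarrow 1$ and the
potential of \citet{brown1950}. What we add is the following.
\begin{enumerate}
  \item \emph{A direct proof.} The hard direction of Theorem~\ref{thm:minimax} reduces to the two
  displays \eqref{eq:derivative} and~\eqref{eq:profit}. It needs a minimum of a continuous function on
  a polytope, a derivative in one variable and Jensen's inequality. The stake is given by a formula.
  Partitions and linear programs play no part in proving the equality.
  \item \emph{One method for both theorems and every law.} With a standard existence lemma, which we
  prove, the argument removes the hypothesis of finite support (Theorem~\ref{thm:general}). It also
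  replaces the separate topological proof for Lipschitz stakes (Theorem~\ref{thm:stable}).
\end{enumerate}

Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:identification}
and~\ref{sec:stability} state the results, which Appendices~\ref{app:identification}
and~\ref{app:stability} prove without using any result of the cited works. Related work, limitations
and a conclusion follow in Sections~\ref{sec:related}--\ref{sec:conclusion}.

\section{Setup}
\label{sec:setup}

\emph{Bundles and possible worlds.} We work in the model of \citet{kato2026}. The answers to $m$
questions form a random \emph{bundle} $F \in [0,1]^m$ with law $P_F$. The truth values of the
questions form an unobserved vector $Z$ in a known nonempty set $\cZ \subseteq \{0,1\}^m$ of
\emph{worlds}. Labels with the same truth values are identified, which changes none of the quantities
below. A \emph{label law} is a law of $(F,Z)$ on $[0,1]^m \times \cZ$ under which $F \sim P_F$, and
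$\cP$ is the convex set of label laws. Weights $w_i > 0$ with $\sum_i w_i = 1$ are given. We write
$\E_P$ for expectation under $P$ and drop the subscript for functions of $F$ alone.

\emph{Calibration residuals.} Question $i$ comes with a $\sigma$-algebra $\cH_i \subseteq \sigma(F)$.
Its \emph{gap} under $P \in \cP$ is
\[
  r^P_i = \E_P[F_i - Z_i \mid \cH_i],
\]
a function of $F$ with values in $[-1,1]$, defined up to $P_F$-null sets. For $p \ge 1$ put
\[
  J_p(P) = \sum_{i=1}^m w_i \, \E |r^P_i|^p , \qquad \Gamma_{\cH}(P) = J_1(P) .
\]
The number $\Gamma_{\cH}(P)$ is the \emph{information-restricted calibration residual}. It measures
mean, marginal or joint calibration when $\cH_i$ is trivial, $\sigma(F_i)$ or $\sigma(F)$.

\emph{Stakes and profits.} A \emph{stake} is a Borel function $u$ of $F$ with values in $[-1,1]^m$.
Its expected profit under $P$ and its profit in the worst world are
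\[
  \Psi(P,u) = \E_P \sum_{i=1}^m w_i u_i (F_i - Z_i), \qquad
  d^w_u(F) = \min_{z \in \cZ} \sum_{i=1}^m w_i u_i (F_i - z_i) ,
\]
both in $[-1,1]$. The class $\cU_{\cH}$ consists of the stakes with every $u_i$ measurable for
$\cH_i$. We take $\sign 0 = 0$.

\section{What the Best Label Law Tells the Bettor}
\label{sec:identification}

This section reads a stake off a well-chosen label law. Section~\ref{sec:finite} deduces Kato's
theorem, and Section~\ref{sec:general} drops its hypothesis on the support. See
Appendix~\ref{app:identification} for the proofs.

\subsection{Finitely Supported Laws}
\label{sec:finite}

Every minimiser of $J_p$ with $p > 1$ comes with a stake that nearly earns its residual.

\begin{lemma}[The power stake]
\label{lem:power}
Let $P_F$ be any law, let $p > 1$, and suppose that $P$ minimises $J_p$ over $\cP$. Then
$u_i = \sign(r^P_i)\,|r^P_i|^{p-1}$ defines a stake in $\cU_{\cH}$, and
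\[
  \E[d^w_u(F)] = J_p(P) \ge \Gamma_{\cH}(P)^p .
\]
\end{lemma}

When $P$ is moved towards another label law, $J_p$ changes to first order by $p$ times the change in
the profit of $u$. As $J_p$ cannot fall, no label law pays $u$ less than $P$ does, not even the one
that always picks the worst world. The profit under $P$ is therefore a guaranteed profit.

\begin{theorem}[Information-restricted minimax; {\citealp[Theorem~4]{kato2026}}]
\label{thm:minimax}
For every finitely supported $P_F$ and all $\cH_i \subseteq \sigma(F)$,
\begin{equation}
  \min_{P \in \cP} \Gamma_{\cH}(P) = \max_{u \in \cU_{\cH}} \E[d^w_u(F)] ,
  \label{eq:minimax}
\end{equation}
where the minimum and the maximum exist. The left side is the value of a finite linear program, and
the right side is the value of the dual program.
\end{theorem}

The four-point example of \citet[Theorem~7]{kato2026} shows what the exponent does. It asks about $A$
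and $\neg A$ with equal weights and $\cH_i = \sigma(F_i)$, and the four bundles of
Table~\ref{tab:four-point} are equally likely. The law under which $A$ occurs exactly when $F_A = 1$
has residual $\tfrac1{16}$. Its only nonzero gaps are $r_{\neg A} = -\tfrac14$ in row~3 and
$r_{\neg A} = \tfrac14$ in row~4. Staking their signs leaves these two bets unhedged, and the expected
worst-world profit is $-\tfrac3{16}$.

The law in the table has the same residual but spreads it over both questions. The signs of its gaps
earn $\tfrac1{16}$, so both laws minimise $\Gamma_{\cH}$. The law in the table also minimises every
$J_p$ with $p > 1$: it charges only worst worlds of its power stake $12^{1-p}\sign(r)$, so the
derivatives in~\eqref{eq:derivative} are nonnegative, and $J_p$ is convex.

\begin{table}[t]
  \centering
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{rrrrrrr}
    \toprule
    Row & $F_A$ & $F_{\neg A}$ & $P(A \mid F)$ & $r_A$ & $r_{\neg A}$ & $d^w_{\sign(r)}$ \\
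    \midrule
    1 & $0$ & $\tfrac12$ & $0$ & $-\tfrac1{12}$ & $0$ & $0$ \\
    2 & $1$ & $\tfrac12$ & $1$ & $\tfrac1{12}$ & $0$ & $0$ \\
    3 & $0$ & $\tfrac34$ & $\tfrac16$ & $-\tfrac1{12}$ & $-\tfrac1{12}$ & $\tfrac18$ \\
    4 & $1$ & $\tfrac14$ & $\tfrac56$ & $\tfrac1{12}$ & $\tfrac1{12}$ & $\tfrac18$ \\
    \bottomrule
  \end{tabular}
  \caption{A minimiser of $J_p$ on the four-point example. The signs of its gaps are the optimal
    stakes listed by \citet{kato2026}.}
  \label{tab:four-point}
\end{table}

\subsection{Arbitrary Laws}
\label{sec:general}

Lemma~\ref{lem:power} assumes nothing about $P_F$. For a general law, the completeness of $L^2$
supplies the extrema that compactness supplied before.

\begin{theorem}[No assumption on the support]
\label{thm:general}
For every law $P_F$ on $[0,1]^m$ and all $\cH_i \subseteq \sigma(F)$, the minimum and the maximum
in~\eqref{eq:minimax} exist and are equal.
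\end{theorem}

In particular, even for continuously distributed answers, the sharp bound on the marginal calibration
error is earned by stakes that each see only their own answer.

\section{Stability by the Same Step}
\label{sec:stability}

For $0 \le H < \infty$, let $\cU_H$ be the class of stakes in which each $u_i$ is an $H$-Lipschitz
function of $F_i$, from $[0,1]$ to $[-1,1]$. Put
\[
  \Gamma_H(P) = \sup_{u \in \cU_H} \Psi(P,u), \qquad
  L_H(P_F) = \sup_{u \in \cU_H} \E[d^w_u(F)] ,
\]
and let $W_{1,w}$ be the Wasserstein distance for the cost $\sum_i w_i |f_i - f'_i|$.

\begin{theorem}[Stable certificate; {\citealp[Theorem~12]{kato2026}}]
\label{thm:stable}
For every law $P_F$, the function $\Gamma_H$ has a minimum on $\cP$, equal to $L_H(P_F)$. With $\cZ$,
$w$ and $H$ fixed, $|L_H(P_F) - L_H(P_{F'})| \le (1+H)\,W_{1,w}(P_F,P_{F'})$.
\end{theorem}

The power stake need not be Lipschitz, so Appendix~\ref{app:stability} changes the objective. It
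minimises a weighted sum of the squared amounts by which stakes in $\cU_H$ earn more than $L_H$. If
any excess remained, the derivative would exhibit an average of these stakes that earns more than
$L_H$ even when settled in the worst world.

\section{Related Work}
\label{sec:related}

Table~\ref{tab:related} lists the nearest results and where each proof gets its hard direction.

\begin{table}[t]
  \centering
  \small
  \begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.8cm}>{\raggedright\arraybackslash}p{3.8cm}>{\raggedright\arraybackslash}p{2.1cm}>{\raggedright\arraybackslash}p{4.4cm}@{}}
    \toprule
    Work & Setting & Law of $F$ & Hard direction \\
    \midrule
    This paper & any information restriction; Lipschitz stakes & any & a derivative at a minimiser \\
    \citet{kato2026}, Theorem~4 & any information restriction & finite support & strong duality of
      linear programming \\
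    \citet{kato2026}, Theorem~12 & Lipschitz stakes & any & theorems of Prokhorov and Sion \\
    \citet{debona2015} & one assessment & point mass & strong duality of linear programming \\
    \citet{andrews2026} & stakes bounded in $\ell_1$ & point mass & minimax theorem \\
    \citet{arieli2021} & one event; whether the value is zero & any & existence of measures with
      given marginals \\
    \bottomrule
  \end{tabular}
  \caption{Dualities between label laws and bets, and their proofs.}
  \label{tab:related}
\end{table}

\emph{Calibration without labels.} The closest work is \citet{kato2026}, whose Appendix~A contains
the only earlier proof of Theorem~\ref{thm:minimax} that we know. It reduces the $\sigma$-algebras to
partitions, writes the residual as a linear program, invokes strong duality and converts the
multipliers into stakes. The easy direction, the worst-world law, the linear program (up to a change
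of variables) and the Wasserstein estimate in our appendices are as in that paper. The construction of
the stake is what differs. Special cases were known earlier: the Dutch-book formula for the distance
to coherence \citep{debona2015} and the no-trade test for joint posteriors \citep{arieli2021}.
\citet{kong2026} relate arbitrage to the least calibration error of two forecasters, and they use a
Bregman projection onto a convex set induced by label laws to improve one of the two.

\emph{General duality theorems.} One can also obtain~\eqref{eq:minimax} by quoting a minimax theorem
\citep{sion1958} or the minimum-norm duality that follows from the Hahn--Banach theorem
\citep[Chapter~5]{luenberger1969}. The existence of the stake is then the content of the quoted
result, and a self-contained account has to add its proof. For finite games, short proofs include the
induction of \citet{loomis1946}, presented by \citet{stengel2024}, and Fourier--Motzkin elimination
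\citep{voorneveld2024}. Our argument needs no reduction to a matrix game, no induction on its size and
no hyperplane to normalise. It avoids them by using the form of this problem: the residual is an
average of absolute values of numbers in $[-1,1]$.

\emph{Best approximation.} The vector $\sign(r)|r|^{p-1}$ is the classical certificate of a best $L^p$
approximation; see \citet[Section~4.2.2]{jambulapati2023} for a recent use. Approaching a best $L^1$
approximation by $p \downarrow 1$ is the subject of \citet{landers1981} and \citet{artstein2003}. They
study the convergence of the minimisers, which we do not need. For $p = 2$ and a single bundle,
Lemma~\ref{lem:power} is the nearest-point argument familiar from the separation of convex sets and
from the treatment of coherence by \citet{definetti1974}. The exponent $2$ guarantees only the square
of the residual, and it is the passage to exponents near $1$ that makes the bound sharp. The sum of
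squared excess profits in Appendix~\ref{app:stability} is the potential with which \citet{brown1950}
proved the minimax theorem. They decrease it along a differential equation, while we minimise it.

\section{Limitations}
\label{sec:limitations}

\emph{What is simpler.} The saving is in the whole argument, counting the theorems it rests on. A
reader who takes a minimax theorem for granted can also derive~\eqref{eq:minimax} in a few lines, and
Theorem~\ref{thm:general} is within reach of such a theorem together with weak compactness.

\emph{Exact stakes.} If $L$ is the value in~\eqref{eq:minimax}, the power stake is guaranteed to earn
$L^p$. A stake that earns exactly $L$ comes from an existence argument and has no formula here.

\emph{Scope.} All statements concern population values. We do not revisit the finite-sample
certificates or the experiments of \citet{kato2026}.

\section{Conclusion}
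\label{sec:conclusion}

The label law that makes a predictor look best also tells a bettor how to refute it, provided that
``best'' is measured with an exponent above one. This observation proves the information-restricted
minimax theorem with one derivative, and it works for every law of the answers.

\appendix

\section{Proofs for Section~\ref{sec:identification}}
\label{app:identification}

We use two identities. For every stake $u$,
\begin{equation}
  \E[d^w_u(F)] = \min_{Q \in \cP} \Psi(Q,u) .
  \label{eq:worst}
\end{equation}
Indeed, $d^w_u(F) \le \sum_i w_i u_i (F_i - Z_i)$ pointwise, with equality when $Z$ is the first
minimising world in a fixed ordering of $\cZ$, which is a Borel function of $F$. For
$u \in \cU_{\cH}$ and $Q \in \cP$, conditioning the $i$-th term on $\cH_i$ gives
\begin{equation}
  \Psi(Q,u) = \sum_i w_i \, \E[u_i \, r^Q_i] .
  \label{eq:tower}
\end{equation}
Note also that $r^Q_i$ is affine in $Q$, because it is determined by the linear equations
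$\E[\mathbf{1}_B \, r^Q_i] = \E_Q[\mathbf{1}_B (F_i - Z_i)]$, $B \in \cH_i$, whose left sides
integrate against the fixed law $P_F$.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
The gap $r^P_i$ is $\cH_i$-measurable with values in $[-1,1]$, and hence so is $u_i$. The function
$|x|^p$ has derivative $p \sign(x) |x|^{p-1}$ at every real $x$. For any $Q \in \cP$, the minimality
of $P$ and~\eqref{eq:tower} therefore give
\begin{equation}
  0 \le \frac1p \, \frac{d}{dt}\Big|_{t = 0+} J_p\bigl((1-t)P + tQ\bigr)
  = \sum_i w_i \, \E\bigl[u_i \, (r^Q_i - r^P_i)\bigr] = \Psi(Q,u) - \Psi(P,u) .
  \label{eq:derivative}
\end{equation}
(We may differentiate under $\E$ because the difference quotients are bounded by $2p$.) So $P$ attains
the minimum in~\eqref{eq:worst}, and
\begin{equation}
  \E[d^w_u(F)] = \Psi(P,u) = \sum_i w_i \, \E|r^P_i|^p
  \ge \Bigl(\sum_i w_i \, \E|r^P_i|\Bigr)^p = \Gamma_{\cH}(P)^p ,
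  \label{eq:profit}
\end{equation}
by~\eqref{eq:tower} and Jensen's inequality for the probability measure $w \otimes P_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Equality.} As the support $V$ of $P_F$ is finite, $\cP$ is a polytope on which every $J_p$,
$p \ge 1$, is continuous and so has a minimiser. Let $L = \min_{\cP} \Gamma_{\cH}$.
By~\eqref{eq:worst} and~\eqref{eq:tower}, every $u \in \cU_{\cH}$ has $\E[d^w_u(F)] \le L$. By
Lemma~\ref{lem:power}, for each $p > 1$ some $u \in \cU_{\cH}$ has $\E[d^w_u(F)] \ge L^p$. Letting
$p \downarrow 1$ shows that the supremum over $\cU_{\cH}$ is $L$.

\emph{Attainment.} Restricted to the finite set $V$, each $\cH_i$ is generated by a partition. On $V$,
a stake in $\cU_{\cH}$ is thus a choice of one number $u_{iS} \in [-1,1]$ for each $i$ and each cell
$S$ of the $i$-th partition. The function $\E[d^w_u(F)]$ is continuous on this cube, so it has a
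maximum.

\emph{The linear programs.} It remains to write the two sides in coordinates. For $v \in V$ and
$z \in \cZ$ let $\pi_v = P_F(\{v\})$ and $x_{vz} = P(F = v, Z = z)$, and define the matrix $M$ by
$M_{iS,vz} = w_i \mathbf{1}\{v \in S\}(v_i - z_i)$. Then $(Mx)_{iS}$ is $w_i P_F(S)$ times the value of
$r^P_i$ on $S$, so $\Gamma_{\cH}(P) = \|Mx\|_1$. Also $d^w_u(v) = \min_z (M^\top u)_{vz}$. The two
sides of~\eqref{eq:minimax} are therefore
\begin{gather*}
  \min\Bigl\{ \mathbf{1}^\top (a + b) \;:\; x, a, b \ge 0, \quad \textstyle\sum_z x_{vz} = \pi_v
  \text{ for all } v, \quad a - b - Mx = 0 \Bigr\} , \\
  \max\Bigl\{ \pi^\top \rho \;:\; \rho_v - (M^\top u)_{vz} \le 0 \text{ for all } v, z, \quad
  u \le \mathbf{1}, \quad -u \le \mathbf{1} \Bigr\} .
\end{gather*}
The second program is by definition the dual of the first: its free variables $\rho$ and $u$ belong to
the two groups of equations, and its three groups of inequalities belong to $x$, $a$ and $b$.
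\end{proof}

Theorem~\ref{thm:minimax} is now proved. The next lemma, which is standard, is needed only for laws
with infinite support.

\begin{lemma}[Existence of minimisers]
\label{lem:existence}
Let $K$ be a nonempty, closed, bounded and convex subset of a real Hilbert space. Every continuous
convex function $f \colon K \to \mathbb{R}$ that is bounded below has a minimiser.
\end{lemma}

\begin{proof}
The sets $K_n = \{x \in K : f(x) \le \inf f + 1/n\}$ are nonempty, convex and decreasing, so
$\delta_n = \inf_{K_n} \|x\|^2$ increases to a finite limit $\delta$. Pick $x_n \in K_n$ with
$\|x_n\|^2 \le \delta + 1/n$. For $k \ge n$ the midpoint of $x_n$ and $x_k$ lies in $K_n$, so the
parallelogram law gives $\|x_n - x_k\|^2 \le 4(\delta + 1/n - \delta_n)$, which tends to $0$. Hence
$x_n$ converges to some $x \in K$, and $f(x) = \inf f$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
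The conditional probabilities $q_z = P(Z = z \mid F)$ identify $\cP$ affinely with the closed, bounded
and convex set
\begin{equation}
  K = \Bigl\{ q \in L^2(P_F)^{\cZ} : q_z \ge 0 \text{ for all } z, \ \textstyle\sum_z q_z = 1 \Bigr\} .
  \label{eq:kernels}
\end{equation}
The gap $r^P_i = \E[F_i - \sum_z z_i q_z \mid \cH_i]$ is a continuous affine map from $K$ to $L^2$,
and $|x|^p$ is convex and Lipschitz on $[-1,1]$. So every $J_p$, $p \ge 1$, has a minimiser by
Lemma~\ref{lem:existence}, and the equality follows exactly as in Theorem~\ref{thm:minimax}.

The class $\cU_{\cH}$ is bounded and convex in $L^2(P_F)^m$. It is closed, since the upper limit along
an almost surely convergent subsequence is an $\cH_i$-measurable version of the $i$-th component of an
$L^2$ limit. On this class $-\E[d^w_u(F)]$ is bounded, convex and Lipschitz, being the expectation of
a maximum of linear forms in $u$ with bounded coefficients. Lemma~\ref{lem:existence} gives an optimal
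stake.
\end{proof}

\section{Proofs for Section~\ref{sec:stability}}
\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Sharpness.} Write $L = L_H(P_F) \in [0,1]$. By~\eqref{eq:worst}, $\Gamma_H(Q) \ge L$ for every
$Q \in \cP$, so we need one $P$ with $\Gamma_H(P) \le L$. As $C([0,1])^m$ is separable, $\cU_H$
contains a uniformly dense sequence $u^1, u^2, \dots$. With $x_+ = \max\{x, 0\}$, put
\[
  J(Q) = \sum_{k \ge 1} 2^{-k} \bigl(\Psi(Q,u^k) - L\bigr)_+^2 .
\]
Each $\Psi(\cdot,u^k)$ is affine and continuous on the set~\eqref{eq:kernels}, and the series
converges uniformly. So $J$ is convex and continuous, and it has a minimiser $P$ by
Lemma~\ref{lem:existence}.

Let $a_k = 2^{-k}(\Psi(P,u^k) - L)_+$ and suppose that $s = \sum_k a_k > 0$. The average
$u = s^{-1} \sum_k a_k u^k$ lies in $\cU_H$, and $\Psi(P,u) > L$ because only stakes with
$\Psi(P,u^k) > L$ receive weight. For any $Q \in \cP$,
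\[
  0 \le \frac1{2s} \, \frac{d}{dt}\Big|_{t = 0+} J\bigl((1-t)P + tQ\bigr) = \Psi(Q,u) - \Psi(P,u) ,
\]
where we may differentiate term by term because the derivative of the $k$-th term is bounded by
$4 \cdot 2^{-k}$. By~\eqref{eq:worst}, $\E[d^w_u(F)] = \Psi(P,u) > L$, contrary to the definition of
$L$. Hence $s = 0$, that is, $\Psi(P,u^k) \le L$ for all $k$, and $\Gamma_H(P) \le L$ by density.

\emph{Stability.} For $u \in \cU_H$, the function $x \mapsto u_i(x)(x - z_i)$ on $[0,1]$ is a product
of two functions bounded by $1$ with Lipschitz constants $H$ and $1$, so it is $(1+H)$-Lipschitz.
Summing with the weights and minimising over $z$ gives
$|d^w_u(f) - d^w_u(f')| \le (1+H) \sum_i w_i |f_i - f'_i|$. Integrating against a coupling and taking
the infimum over couplings yields
\[
  \bigl| \E[d^w_u(F)] - \E[d^w_u(F')] \bigr| \le (1+H)\,W_{1,w}(P_F,P_{F'})
\]
for every $u \in \cU_H$. The two suprema over $u$ therefore differ by at most the same amount.
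\end{proof}

\end{document}
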